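# Arbitrarily Slow Convergence Rate for the Asymptotic Optimality of Whittle Index Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast Whittle index policy becomes optimal for synchronous (discrete-time) restless bandits as the number $N$ of bandits grows. Gast, Gaujal and Yan proved that the rate is exponential when the mean field fixed point is non-singular and attracts all trajectories uniformly. We show that without uniformity, no rate survives. For every positive sequence $g(N)\to0$, there is an indexable model whose fixed point is non-singular and attracts every trajectory, and whose optimality gap per bandit exceeds $g(N)$ for infinitely many $N$. Its transition matrices are positive, and its number of states does not depend on $g$. These models belong to one continuous family, indexed by $\omega\in[0,1]$, in which the policy is asymptotically optimal exactly when $\omega$ is irrational. Such examples are exceptional: at a non-singular fixed point, global attraction is automatically uniform in the asynchronous model, and also in the synchronous model when all affine pieces of the dynamics are invertible.

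## 1. Introduction

In a restless bandit problem, a controller activates a fixed proportion of $N$ Markov chains at each step, in order to maximize a long-run average reward. Exact optimization is intractable in general [7], and the standard heuristic is Whittle index policy (WIP) [12]. Weber and Weiss [11] proved, in continuous time, that WIP is asymptotically optimal when every trajectory of its mean field approximation converges to the fixed point. Verloop [9] extended this to other priority policies.

Gast, Gaujal and Yan [2] made the result quantitative. They observed that the mean field dynamics is piecewise affine, and obtained an exponential rate when the fixed point is *non-singular*, that is, interior to one piece. Their theorem requires attraction to be *uniform* in the initial condition, which they regard as a slight strengthening of the condition of [11]. Uniformity is also assumed in the extension [3].

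Hong, Xie, Chen and Wang [4, 5] designed other policies that need no attractor assumption. They also proved that, for a class of locally unstable models, every policy is $\Omega(1/\sqrt N)$ per bandit below the relaxation bound [5]. The singular example of [2] has the same order.

It is natural to expect that uniformity is redundant at a non-singular fixed point, where the dynamics is locally affine. Indeed, both [2, Section 4.1] and [4] state that linear instability rules out global attraction.

### Contributions

We show that in the synchronous model, the theorem of [2] cannot be extended to the condition of Weber and Weiss, even if the exponential rate is replaced by any other rate.

- We construct a continuous family of indexable models, with positive transition matrices and non-singular fixed points. For irrational parameters, the fixed point attracts every trajectory although it is linearly unstable. For rational parameters, WIP is not asymptotically optimal (Theorem 3.1).
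- For any prescribed $g(N)\to0$, some irrational parameter has an optimality gap per bandit larger than $g(N)$ infinitely often (Theorem 3.2). The gap is measured against the optimal policy.
- No such example exists in the asynchronous model, or when the affine pieces are invertible (Proposition 5.1).

Several classical ideas guided the construction. Attracting but unstable equilibria go back to Vinograd [10]. Our way of making a *saddle* attract everything was suggested by Zeeman's dunce hat [13]. We use a homoclinic return map in the manner of Shilnikov [8], the logarithmic time that small noise needs to leave a saddle [6], and approximation by rational parameters as in [1]. No theorem from these five papers is needed in the proofs.

### Organization of the paper

Section 2 recalls the model and Section 3 states the results. Section 4 describes the construction. Section 5 treats the asynchronous and invertible cases. The detailed proofs are in Appendices A to C.

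## 2. The synchronous restless bandit model

### 2.1. Model description

There are $N$ bandits with states in $\{1,\dots,d\}$. At each step exactly $\alpha N$ of them take action $1$ (active), and the others take action $0$. We only consider $N$ such that $\alpha N$ is an integer. A bandit in state $i$ under action $a$ earns $R_i^a$ and moves according to row $i$ of $\mathbf P^a$, independently of the others. Except in Section 5, all entries of $\mathbf P^0$ and $\mathbf P^1$ are positive.

Let $V^{(N)}_{\rm opt}$ be the optimal long-run average of the total reward. Let $V^{(N)}_{\rm rel}$ be the optimum when the activation constraint is only imposed on time average. It is proved in [4] that, if an optimal single-bandit policy of the relaxation is unichain and aperiodic, as it is here, then

$$0\le V^{(N)}_{\rm rel}-V^{(N)}_{\rm opt}=O(\sqrt N).\tag{2.1}$$

### 2.2. Indexability and Whittle index

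Give a single bandit a subsidy $\nu$ whenever it is passive. Let $D_i(\nu)$ be the value of the active action minus that of the passive action in the Bellman equation at state $i$.

The model is *indexable* if $\{i:D_i(\nu)\le0\}$ increases with $\nu$. The index $\nu_i$ is the subsidy at which $i$ enters this set. The model is *strictly indexable* if the indices are distinct, and we then number the states so that $\nu_1>\dots>\nu_d$. WIP activates the bandits in this order. Its reward is denoted by $V^{(N)}_{\rm WIP}$.

### 2.3. Mean field dynamics

The configuration $\mathbf M_t$ is the vector of proportions of bandits in each state. It lies in the simplex $\Delta^d$. Under WIP,

$$\mathbf M_{t+1}=\phi(\mathbf M_t)+\mathbf E_{t+1},\qquad \mathbb E[\mathbf E_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[\|\mathbf E_{t+1}\|^2\mid\mathcal F_t]\le1/N,\tag{2.2}$$

where $\|\cdot\|$ is the Euclidean norm. By [2, Lemma 3.1], $\phi$ is continuous and piecewise affine, and has a unique fixed point $\mathbf m^*$. We write $\Phi_t$ for its iterates and $\mathbf K_1,\dots,\mathbf K_d$ for the linear parts of its pieces.

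The fixed point is *non-singular* if $\sum_{i<s^*}m^*_i<\alpha<\sum_{i\le s^*}m_i^*$ for some state $s^*$. It is a *global attractor* if $\Phi_t(\mathbf m)\to\mathbf m^*$ for every $\mathbf m\in\Delta^d$. If it is non-singular and this convergence is uniform in $\mathbf m$, then $V^{(N)}_{\rm rel}-V^{(N)}_{\rm WIP}\le be^{-cN}$ for some $b,c>0$ [2, Theorem 3.2].

Define the overflow

$$\mathrm{ov}(\mathbf m)=\Big(\sum_{i<s^*}m_i-\alpha\Big)^++\Big(\alpha-\sum_{i\le s^*}m_i\Big)^+.$$

**Lemma 2.1.** *Suppose that $\mathbf m^*$ is non-singular and that $D_i(\nu_{s^*})\ne0$ for $i\neq s^*$. Then $(V^{(N)}_{\rm rel}-V^{(N)}_{\rm WIP})/N$ lies between two positive constant multiples of the stationary expectation $\mathbb E[\mathrm{ov}(\mathbf M)]$.*

*Proof.* Average the Bellman equation with subsidy $\nu_{s^*}$ against a stationary state-action law whose activation rate is $\alpha$. The bias cancels. The reward therefore equals a constant minus $\sum_i|D_i(\nu_{s^*})|q_i$, where $q_i$ is the mass in state $i$ that takes a non-optimal action. The sum vanishes for the law associated with $\mathbf m^*$, so the constant is $V^{(N)}_{\rm rel}/N$. Under WIP, $\sum_iq_i=\mathbb E[\mathrm{ov}(\mathbf M)]$. ∎

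## 3. Main results

**Theorem 3.1.** *Let $\alpha=1/2$. There exist $d$, reward vectors, and positive transition matrices $\mathbf P^0_\omega,\mathbf P^1_\omega$ depending continuously on $\omega\in[0,1]$, such that:*

1. *For every $\omega$, the model is strictly indexable and $\mathbf m^*$ is non-singular.*
2. *If $\omega$ is irrational, $\mathbf m^*$ is a global attractor and $(V^{(N)}_{\rm opt}-V^{(N)}_{\rm WIP})/N\to0$.*
3. *If $\omega$ is rational, $\liminf_N\,(V^{(N)}_{\rm opt}-V^{(N)}_{\rm WIP})/N>0$.*

*Sketch of proof.* The fixed point is a saddle. A trajectory that leaves it performs an excursion, which we call a pulse, and then comes back. A decaying memory of the previous pulse determines how long the trajectory waits before the next one.

The waiting times perform a countdown, at the end of which the unstable coordinates are set exactly to zero. The countdown can stall at a waiting time $k$ only if $k\omega$ is an integer. For rational $\omega$, the noise leads to such a stall within $O(\log N)$ steps, with probability bounded below, and the stall lasts for at least order $\log N$ steps. The full proof is in Appendices A to C. ∎

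**Theorem 3.2 (No convergence rate).** *Let $g(N)>0$ tend to $0$. For a residual set of irrational $\omega$, the model of Theorem 3.1 satisfies*

$$\limsup_{N\to\infty}\frac{V^{(N)}_{\rm opt}-V^{(N)}_{\rm WIP}}{N\,g(N)}=\infty .$$

*Proof.* By Proposition 4.1 below, Lemma 2.1 applies, and neither $s^*$ nor the order of the states depends on $\omega$. For fixed $N$, the configuration chain is finite and irreducible, so $f_N(\omega)=\mathbb E[\mathrm{ov}(\mathbf M)]$ is continuous in $\omega$.

Put $\tilde g(N)=\max(g(N),N^{-1/2})^{1/2}$. The set

$$U_j=\{\omega: f_N(\omega)>\tilde g(N)\text{ for some }N\ge j\}$$

is open, and it contains every rational by Theorem 3.1(3). Hence the irrational points of $\bigcap_jU_j$ form a residual set. At these points, Lemma 2.1 and (2.1) give the claim. ∎

**Remark 3.3. Scope of the result.** The number of states is fixed but very large, and we have not tried to reduce it. The lower bound holds along a subsequence of $N$. The theorem of [2] is not contradicted, since attraction in our models is not uniform.

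## 4. The construction

We encode a scalar recurrence in the budget that remains after the highest-priority states have been served. Write $[y]_a^b=\min(\max(y,a),b)$, and fix

$$n=10^4,\quad u=1/n,\quad L=500n,\quad \lambda=3/2,\quad\Lambda=\lambda^2,\quad w=\Lambda-1-u,\quad h=n+50 .$$

Define the integer $\ell$ by $h=\Lambda+(\ell-1)u$, and put

$$\Gamma=20\Lambda^{\ell+20n},\qquad v_-=-h/\lambda-1,\qquad v_+=h-1+u/3,$$

$$\chi(v)=\tfrac16[v-n-2]_0^6,\qquad\psi(v)=\tfrac13[v-n-39-u/2]_0^3,$$

$$F(x,c)=\Lambda\min(x,c)+[x-c-w]_0^{h-\Lambda}.$$

An integer $\ell'\in[13n,27n]$ is chosen in Appendix B.1. Let $\pi$ be the continuous function with $\pi(h-1-u\ell'+uf)=\Lambda-u+uf$ for $0\le f\le1$, which vanishes for $f\notin(-\frac14,\frac54)$ and is affine on the two remaining intervals. Finally, let $\kappa$ be a large integer and $\eta=\Lambda^{-5\kappa}$.

The recurrence for $(v_t)$ is written with $x_t=v_t+c_t$ and $p_t=\pi(v_{t-4\ell'})$:

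$$c_t=1-\psi(v_{t-40n})-\chi(v_{t-3})-\chi(v_{t-3-400n}),\tag{4.1}$$

$$x_t=-F(x_{t-2},c_{t-2})/\lambda+s_t+\xi_t,\tag{4.2}$$

$$s_t=\tfrac1{20}\big(r_{t-80n}+r'_{t-80n}+(r_{t-1-80n}-\eta)^+\big),\tag{4.3}$$

$$r_t=[v_--v_{t-2}+e_t]_0^{2\eta},\qquad r'_t=[v_t-v_++e'_t]_0^{\eta}.\tag{4.4}$$

With $\gamma_k=1-\operatorname{Re}\exp(2\pi\mathrm i\,\omega k)\in[0,2]$, the memory terms are

$$I_t=\sqrt\eta\sum_{k=1}^{9\kappa}\chi(v_{t-1-4k})+\Gamma\sum_{k>6\kappa}\Lambda^{-k}\chi(v_{t-1-4k}),\tag{4.5}$$

$$e_t=\sum_{k>6\kappa}\Lambda^{-k}\big(\Gamma(1+\gamma_k)p_{t-4k}-r_{t-4k}\big)+3\eta\sum_{k=L}^{6\kappa}p_{t-4k}-I_t+\xi'_t,\tag{4.6}$$

$$e'_t=\sqrt\eta\,[v_{t-1-400n}]_0^1-2I_t+\xi''_t.\tag{4.7}$$

The sums extend over the finite recorded past. The terms $\xi,\xi',\xi''$ are errors, and we set $\zeta_t=|\xi_t'|+|\xi''_t|$.

A *solution* satisfies these equations from time $-100L$ on, with $|\xi_t|,\zeta_t\le\eta^2$. It is *exact* if $\xi=0$ and $\zeta_t\le\eta^2\Lambda^{-t/4}$. At rest, $x=0$, $c=1$ and $v=-1$. Near rest, $x_{t+2}=-\lambda x_t$, so the rest point is linearly unstable.

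A *lane* is a residue class of times modulo $4$, and a *round* is four steps. The value of a lane is that of $x$ along it. Lanes $i$ and $i+2$ are *opposite*. We call $c_t$ the *cap*, $s_t$ the *seed*, $p_t$ the *write*, and $r_t,r'_t$ the *reads*. The terms play the following roles.

- A positive lane grows to height $h$ and then resets itself through $\psi$.
- Through $\chi$, a large lane resets the preceding lane. If it stays large for too long, it starts the following lane.
- The read $r$ restarts a lane from its memory, and this drives the countdown. When waiting times become short, $r$ exceeds $\eta$ and starts the following lane. The term $I$ prevents that lane from restarting itself.
- The read $r'$ allows a countdown to begin.

**Proposition 4.1 (Realization).** *For large $\kappa$ there are models with $\alpha=1/2$, common rewards, and positive matrices continuous in $\omega$, with the following properties.*

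1. *They are strictly indexable with a common order, and each $D_i$ vanishes only at $\nu_i$. Their fixed points are non-singular, with a common $s^*$.*
2. *There are a linear form $v(\cdot)$ and a zero-sum vector $\mathbf d$ with the following property. Let $\mathbf M_t=\phi(\mathbf M_{t-1})+\mathbf E^\circ_t+y_t\mathbf d$ be a sequence in $\Delta^d$, with all $\mathbf E_t^\circ$ and $y_t$ small enough. After a bounded shift of time, $v_t=v(\mathbf M_t)$ is a solution, and*
$$|\xi_t-y_t|\le C_\kappa\sum_{i=0}^L\|\mathbf E^\circ_{t-i}\|,\qquad\zeta_t\le\tfrac12\eta^2\Lambda^{-t/4}+C_\kappa\sum_{i\ge0}\Lambda^{-i/4}\|\mathbf E^\circ_{t-i}\|.\tag{4.8}$$
3. *Along a trajectory of $\phi$, after this shift, $\mathrm{ov}(\mathbf M_t)\ge\varepsilon v_t$ for a constant $\varepsilon>0$. If $v_t=-1$ for all large $t$, then $\mathbf M_t\to\mathbf m^*$.*

The proof is in Appendix A. In particular, trajectories of $\phi$ give exact solutions.

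## 5. The asynchronous and invertible cases

In the asynchronous model, the mean field dynamics is $\dot{\mathbf m}=\tau(\phi(\mathbf m)-\mathbf m)$ for a constant $\tau>0$. The exact resets used above are impossible for such a flow.

**Proposition 5.1.** *Consider a strictly indexable model that satisfies the unichain assumption of [2], and whose fixed point is a non-singular global attractor. Suppose that the model is asynchronous, or that it is synchronous and every $\mathbf K_i$ is invertible on the zero-sum hyperplane. Then attraction is uniform. Hence the gap is exponentially small, by [2, Theorems 3.2 and 6.2].*

*Proof.* The dynamics is affine near $\mathbf m^*$, so every convergent trajectory eventually lies in $\mathbf m^*+E^s$, where $E^s$ is the stable subspace. In both cases, preimages of Lebesgue-null sets are null: the flow maps are bi-Lipschitz, and $\phi$ has finitely many invertible pieces.

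If $E^s$ were a proper subspace of the zero-sum hyperplane, the simplex would be a countable union of null sets. So $\mathbf m^*$ is exponentially stable. By compactness, all trajectories enter a given invariant neighborhood of it within a bounded time. ∎

The invertibility condition holds for almost every $(\mathbf P^0,\mathbf P^1)$. Indeed, for each order of the states, the determinants are polynomials that do not vanish at $\mathbf P^0=\mathbf P^1=\mathbf I$.

## 6. Conclusion and future work

At a non-singular fixed point of the synchronous model, uniform attraction gives an exponential rate, while pointwise attraction gives asymptotic optimality with no rate at all. We leave two questions open. What is the smallest number of states for which the two conditions differ? Can an arbitrarily slow lower bound hold for all large $N$?

## Appendix A. Proof of Proposition 4.1

In this appendix, implied constants do not depend on $\kappa$ or $\omega$.

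### A.1. State-space form

Put $\bar v=10n$ and

$$\theta(v)=\tfrac23[v]_{-\bar v}^{\bar v}-\lambda[v]_{-2n}^0-\lambda^{-1}[v-w]_0^{h-\Lambda}.$$

We implement

$$v_t=-\tfrac23v_{t-2}+\theta(v_{t-2})-\lambda c_{t-2}-c_t+s_t,\tag{A.1}$$

which is (4.2) when $-2n\le v_{t-2}\le\bar v$. Even with small errors, (A.1) gives $|v_t|\le4n+\frac23(|v_{t-2}|-\bar v)^+$. From bounded initial data we therefore have $|v_t|\le\bar v$ after a bounded time. Two steps later $x_t\ge-h/\lambda-1$, so $v_t>-2n$. The truncations are then inactive.

Each of $e,e'$ is a linear combination of a fixed number of signals of the form

$$y_t=\beta y_{t-k_0}+\sum_kf_k(t-k),$$

where $k_0=4$, $|\beta|\in\{0,1/\Lambda\}$, and the lags satisfy $4\le k\le40\kappa$. One signal is complex, and we use its real part. Each $f_k(t)$ is a piecewise affine function of $v_t$. Equation (A.1) has the same form, with $k_0=2$, $\beta=-2/3$ and lags below $L$. Such a signal is the first coordinate of the register

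$$z^k_{t+1}=z^{k+1}_t+\beta\mathbf 1_{\{k=k_0\}}z^1_t+f_k(t).$$

Stack the registers into a real vector $z$ with first coordinate $v$. Then

$$z_{t+1}=Az_t+H_t(v_t).\tag{A.2}$$

The function $H_t$ is continuous and piecewise affine. It is constant outside $[-\bar v,\bar v]$, and $H_t(\pm\bar v)=H(\pm\bar v)$ does not depend on $t$. It has fixed slopes $g_1,\dots,g_J$ between its breakpoints, and $J$ does not depend on $\kappa$.

The breakpoints are fixed, except for the groups $v_-+e_{t+2}-\{0,\eta,2\eta\}$ and $v_+-e'_t+\{0,\eta\}$. Since all lags in $e,e'$ are at least $4$, the quantities $e_{t+2}$ and $e'_t$ are linear forms in $z_{t-1}$. We take these forms as their definition. The breakpoints are thus $b_j+\langle w_j,z_{t-1}\rangle$, where $-\bar v=b_0<\dots<b_J=\bar v$ and $w_0=w_J=0$. Whenever $w_j\ne w_{j-1}$, we have $b_j-b_{j-1}\ge u$.

We now rescale. Multiply coordinate $k$ of each register by $1.01^{(k-1)/(40\kappa)}$, and multiply the registers of $e,e'$ by $\eta^{-1/4}$. In the $\ell^1$ norm,

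$$\|A\|_1\le1-c_0/\kappa,\qquad\|g_j\|_1\le0.95,\qquad\|w_j\|_\infty=O(\eta^{1/4}),$$

for some $c_0>0$. To see the second bound, note that before rescaling, the absolute slopes in (A.1) sum to at most $\frac56+\frac1{10}$ on every piece. Here $\theta'=0$ wherever $\chi$ or $\psi$ varies. The other registers contribute $O(\kappa\eta^{1/4})$.

### A.2. The transition matrices

For every coordinate $k$ of $z$, create *memory states* $(k,\sigma,\sigma')$ with $\sigma,\sigma'\in\{\pm1\}$, subject to $\sigma'=\sigma$ when $k=1$. The label $\mathbf l_i$ of such a state is $\sigma$ times the $k$th basis vector. Call the state *upper* if $\sigma'=-1$ and *lower* otherwise. Add *gate states* $1,\dots,J$ with label $0$. The priority order will be: upper states, then gates in increasing order, then lower states.

For $\|y\|_1<1$, define a law $Q_y$ on the memory states. Give $(k,\sigma)$ the mass $(\sigma y^k)^+$, spread the remaining mass uniformly over all pairs $(k,\sigma)$, and let $\sigma'$ be a fair sign when $k\ne1$. This law is positive. Its mean label is $y$, and its upper mass is $(1-y^1)/2$.

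Let $\varepsilon=c_1/\kappa$, with $c_1$ a small constant, and let $\mu=2\bar v\varepsilon$. From state $i$ under action $a$, a bandit moves to gate $j$ with probability

$$\varepsilon(b_j-b_{j-1})+\tfrac12\langle w_j-w_{j-1},\mathbf l_i\rangle .$$

These probabilities are positive for large $\kappa$, and they sum to $\mu$. Otherwise the bandit draws its next state from $Q_y$, where

$$y=\frac{A\mathbf l_i+(2a-1)g_i+\varepsilon(H(\bar v)+H(-\bar v))}{1-\mu}$$

and $g_i=0$ for memory states. We have $\|y\|_1<1$ when $c_1$ is small. All transition probabilities are positive and continuous in $\omega$.

### A.3. The dynamics

Set $z(\mathbf m)=\sum_im_i\mathbf l_i/(2\varepsilon)$. After one step of $\phi$, the upper mass is $\frac12-\varepsilon(\bar v+v_t)$, and gate $j$ has $\varepsilon$ times the length of the $j$th piece of $H_t$ as its mass. The active mass of gate $j$ is therefore $\varepsilon$ times the length of the part of that piece lying below $v_t$. Averaging the next labels gives exactly (A.2).

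Let $\mathbf d$ move mass $\varepsilon$ from $(1,-1,-1)$ to $(1,1,1)$. Adding $y_t\mathbf d$ adds $y_t$ to $v_t$ and preserves the mass identities above, so it contributes only $y_t$ to $\xi_t$. Any other perturbation produces a proportional error in (A.2), at the same step and at the next one. The main register has length below $L$, and the response of each other register decays at least as fast as $\Lambda^{-i/4}$. This proves (4.8), after a bounded shift that absorbs the initial condition.

Let $z^*$ be the rest state of (A.2), and let $s^*$ be the gate whose piece is $(v_-,0)$. Consider the configurations with $z=z^*$ and the corresponding upper and gate masses. They form a compact invariant set, which is nonempty because $\|z^*\|_1=O(1)$. On this set $\phi$ is multiplication by a fixed positive stochastic matrix. The set therefore contracts to a fixed point $\mathbf m^*$, which is non-singular since $v_-<-1<0$.

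If $v_t=-1$ eventually, then $z_t\to z^*$. The limit set of the trajectory lies in the set just described and is mapped onto itself, so it equals $\{\mathbf m^*\}$. Finally, $\alpha-\sum_{i\le s^*}m_i=\varepsilon v_t$ along trajectories. This proves part 3.

### A.4. The rewards

Set $R^0=0$, with $R^1=2$ on upper states and $R^1=-2$ on lower states. Transitions from memory states do not depend on the action, so $D_i(\nu)=R^1_i-\nu$ for these states.

Suppose first that all $w_j$ are zero. The law of future gate visits then does not depend on the current action. Activating gate $j$ lowers the expected number of future visits to upper states by $G_j=((\mathbf I-A)^{-1}g_j)^1$, and raises that of lower states by the same amount. The number $G_j$ is $3/5$ of the sum of the slopes in (A.1), so $|G_j|\le0.6$. Hence

$$D_j(\nu)=R^1_j-\nu-G_j\big(\max(2,\nu)-\max(-2,\nu)\big).$$

Its slopes are at most $-0.4$. Choose the $R_j^1$ so that the zeros are prescribed, strictly decreasing points of $(-1,1)$.

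Restoring the $w_j$ changes each row of the matrices by $O(\eta^{1/4})$ in total variation. The unperturbed rows share a component of mass $\mu$. For every policy, the biases of bounded rewards therefore change by $O(\kappa^2\eta^{1/4})=o(1)$.

For each $\nu$, some optimal policy treats all upper states alike and all lower states alike. So $D_j$ remains strictly decreasing, and its zero moves by $o(1)$.

Finally, separate the tied indices by slightly increasing the upper rewards and slightly decreasing the lower ones. The slope bound remains valid for $|\nu|\le2$ and for $|\nu|\ge3$. For $2\le|\nu|\le3$, the sign of $D_j$ is preserved by continuity. All these estimates are uniform in $\omega$, which proves part 1. ∎

## Appendix B. Analysis of the recurrence

In this appendix $C$ denotes constants that depend only on $n$, and $\kappa$ is large compared with them.

### B.1. Elementary properties

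A time $t$ is *high* if $x_t>n$. Since $-2\le c_t\le1$, the functions $\chi,\psi,\pi$ vanish at $v_t$ unless $t$ is high. Moreover $\chi(v_t)=1$ if $x_t\ge n+9$, and $\psi(v_t)=0$ if $x_t\le n+37$. We always have $|e_t|+|e_t'|\le C\kappa\sqrt\eta$.

Call $i_t=s_t+\xi_t=O(\eta)$ the *input*, and put $j_t=i_{t+4}-\lambda i_{t+2}$. The function $F$ is nondecreasing in both variables, and $\Lambda\min(x,c)\le F(x,c)\le\Lambda x$. Applying (4.2) twice gives

$$F(x_t,c_t)+j_t\le x_{t+4}\le\max\{F(x_t,c_t)+j_t,\ -\lambda c_{t+2}+i_{t+4}\}.\tag{B.1}$$

Note that $F(x,1)$ equals $\Lambda x$ for $x\le1$, equals $\Lambda$ on $[1,\Lambda-u]$, and equals $\min(x+u,h)$ beyond. We use the following consequences throughout.

- **(a)** We have $x_t\le h+1$ and $x_{t+4}\le\max(x_t+1.01u,4)$. A lane that is at most $4$ is thus not high during the next $50L$ steps. If $t$ is high then $x_{t+2}\le4$, so high times of opposite lanes are more than $50L$ apart.
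- **(b)** If $c_t=1$ and $1\le x_t\le h-u$, then $x_{t+4}\ge x_t+0.99u$.
- **(c)** If $c_t\le0$, then $F(x_t,c_t)\le(x_t-w)^+$ and $x_{t+4}\le\max(x_t-1,4)$.
- **(d)** We have
$$r_t=\big[e_t-(h-F(x_{t-4},c_{t-4}))/\lambda-(1-c_{t-2})-i_{t-2}\big]_0^{2\eta}\le(e_t+|\xi_{t-2}|)^+.$$
A nonzero read at $t$ requires $\max(x_t,x_{t-4})\ge h-3$. It seeds its own lane $20n$ rounds later. It also seeds the following lane, but only if $r_t>\eta$.

**Clean pulses.** Consider a rising lane with no input, whose cap involves only its own $\psi$-term, and whose opposite lane has cap $1$. Index it by rounds. Let $a\in(1,\Lambda]$ be its first value above $1$, taken at round $\tau-\ell$. We call $a$ the *amplitude*, $\tau$ the *top*, and $f=(a-\Lambda+u)^+/u$ the *phase*.

Writing $d_i=1-c_{\tau+i}$, we find

$$x_{\tau-i}=h-u(i-f)\ \ (1\le i<\ell),\qquad x_\tau=h,\qquad d_i=\tfrac13\big[u(i+f-\tfrac12)\big]_0^3\ \ (i<10n).$$

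The lane is no longer high by round $\tau+3n+60$. Moreover $x_{\tau+i}\le h-\Lambda d_{i-1}$, with equality for $i=1$. This gives four facts.

- **(e)** We have $r_\tau=[e_\tau]_0^{2\eta}$, and $r$ vanishes outside rounds $\tau-1,\tau,\tau+1$. Also $p_\tau=\max(a,\Lambda-u)$.
- **(f)** We have $v_{\tau+i}\le h-1+d_i-\Lambda d_{i-1}\le v_+$. If $f=0$, then $v\le v_+-u/6$ throughout.
- **(g)** If $\frac12<f<\frac34$, then $v_{\tau+1}=v_+-\frac5{12}u(f-\frac12)$, and $v\le v_+-u/4$ at all other rounds. Also $h-x_{\tau\pm1}\ge\frac34u(f-\frac12)$.
- **(h)** We can choose $\ell'$ and $f_0\in(\frac12,\frac34)$ so that, for $f\in[\frac12,f_0]$, the only write of the pulse is $p_\tau=a$.

For (h), the ascent meets the support of $\pi$ exactly once. When $f=\frac12$, the descent has at most $3n+60$ high values, and each excludes at most two of the $14n+1$ choices of $\ell'$. Take a remaining choice and use continuity in $f$.

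### B.2. Launches

A time $t$ is a *launch* if $x_t>n+20\ge x_{t-4i}$ for $1\le i\le10n$, and lane $t+1$ is not high during $[t-L,t+3L]$. To a launch we attach

$$T=t+2L,\qquad X=x_T,\qquad Y=x_{T+1},\qquad\delta=\max_{[t-L,\,T+1]}|\xi|.$$

**Lemma B.1.** *Count rounds from a launch.*

1. *The launched lane is not high from round $35n$ to time $T+L$. Its reads occur in rounds $[26n,35n]$. While it is high, it stays within $C\max|i_t|$ of a clean pulse, the maximum being taken over its own and the opposite lane since the launch.*
2. *The preceding lane is not high from round $60$ to time $T+L$. No time in $[T-L,T+L]$ is high.*
3. *Up to an error $C\delta$, $X$ is the sum of the seeds produced by these reads, each multiplied by $\Lambda$ per round. In particular $-C\delta\le X\le C\eta$. Also $Y\ge-C\delta$.*

*Proof.* Let the launched lane be lane $0$. Lanes $1$ and $2$ are not high, by definition and by (a).

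Lane $0$ has cap $1$, and rises by $u(1\pm0.01)$ per round until it saturates. The function $\psi$ becomes positive at a round $i_1\in[19.7n,20.3n]$, and equals $1$ during rounds $[i_1+3.1n,i_1+10n)$. So the cap is $1$ up to round $29n$, and $0$ during rounds $[34n,39n]$. By (c), the lane is not high from round $35n$ on, and its cap is $1$ again from round $45n$. The timing of the reads follows from (d). Above $4$, the lane satisfies the Lipschitz recursion $x_{t+4}=F(x_t,c_t)+j_t$, which gives the comparison with a clean pulse.

Lane $3$ has cap at most $0$ during rounds $[1,29n]$. With (c) and (a), this proves part 2.

All seeds other than those from the new reads of lane $0$ arrive before round $21n$. The new ones arrive in rounds $[46n,55n]$. After round $61$, lanes $0$ and $2$ both have nonnegative caps. By (B.1) and (c), lane $0$ is within $C\delta$ of zero at round $39n$, and the formula for $X$ follows.

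Lane $1$ has cap $1$. So lane $3$ is at most $C\delta$ at round $29n$, and lane $1$ is then at least $-C\delta$. The lower bound in (B.1) gives $Y\ge-C\delta$. ∎

Put $\Xi_t=\sum_{i\ge1}\lambda^{-i/2}|\xi_{t+i}|$, and let $\varepsilon_0>0$ be a small constant depending only on $n$. A time $t$ is *ready* if $y=x_t>0$, lanes $t,t+1,t+2$ are not high during $[t-L,t]$, and

$$x_{t-1}^-+\Xi_t\le\varepsilon_0\min(y,1).$$

**Lemma B.2.** *If $t$ is ready, the first later time $t_1$ at which its lane exceeds $n+20$ is a launch, and $t_1\le t+4\log^+_\Lambda(1/y)+C$. The lane first becomes high at most $21n$ rounds before $t_1$. Lanes $t+1$ and $t+2$ are not high during $[t,t_1]$.*

*Proof.* Let $t$ be in lane $1$. As long as lanes $1,2,3$ have not become high, lane $1$ has cap $1$, lane $0$ has a nonnegative cap, and no seed enters lanes $2$ or $3$.

By (B.1), $x_{t+4i}\ge\Lambda^i(y-\Xi_t)$ until lane $1$ exceeds $1$, after which (b) applies. This period therefore lasts at most $\log^+_\Lambda(1/y)+C$ rounds. During it,

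$$x_{t-1+4i}\ge-\Lambda^i(x_{t-1}^-+\Xi_t)\ge-C\varepsilon_0 .$$

So lanes $2$ and $3$ are at most $1$, and it is lane $1$ that becomes high. Facts (a) and (b) complete the proof. ∎

**Lemma B.3.** *Every high time $t\ge20L$ has a launch in $[t-20L,t+C]$.*

*Proof.* If lane $t+1$ has a high time within $10L$ of $t$, replace $t$ by that time. By (a), we may then assume that $t$ is in lane $0$ and that lane $1$ is not high within $10L$ of $t$.

Suppose that lane $0$ is at most $n+9$ at some time of $[t-8L,t-5L]$. It must then exceed $n+20$ by time $t+L$. Otherwise its cap would be $1$ on $[t,t+L]$, contradicting (b). By (a), the first such crossing takes more than $10n$ rounds, so it is a launch.

Otherwise lane $3$ has cap at most $-1$ on $[t-7L,t-5L]$, while lane $1$ has cap $1$. Since $F(x,-1)\le\max(x-2,-2)$, lane $3$ is at most $-1$ on $[t-6L,t-5L]$. Lane $1$ then exceeds $1$, and it is ready at the end of this interval. Apply Lemma B.2. ∎

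### B.3. From one lane to the next

Let $t_0\ge0$ be a launch of lane $0$, with $T=t_0+2L$. Let $t>T$ be a ready time of lane $1$, with $y=x_t$, and suppose that lanes $1,2,3$ are not high during $[T,t]$. Let $t_1$ be the launch given by Lemma B.2, and let $X',Y',\delta$ be the quantities attached to it. Take $\delta'\in[0,\eta^2]$ such that

$$\zeta_{t'}\le\eta^2\Lambda^{-(t'-T)/4}+\delta'\qquad(t_1\le t'\le t_1+L).$$

We say that lane $1$ is *seeded* if lane $0$ has a read $r>\eta$ during $[T,t_1+2L]$.

**Lemma B.4.**

1. *If lane $1$ is seeded, then $|X'|\le C\delta$.*
2. *If it is not seeded, then $|t_1-t-4\log_\Lambda^+(1/y)|\le C$ and $\min(|X'|,|Y'|)\le C(\delta+\delta')$.*
3. *If it is not seeded and $\Lambda^iy\in[1.4,1.6]$ for some $i\ge0$, then $|X'|\le C(\delta+\delta')$.*
4. *If lane $0$ is not high during $[T,t]$ and $2\Xi_t\le x_{t-1}\le\varepsilon_0\min(y,1)$, then lane $1$ is not seeded and $|X'|+|Y'|\le C(\delta+\delta')$.*

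*Proof.* Say that lane $0$ is *recent* if $\chi=1$ at one of its times in $[t_1-32\kappa,t_1+n]$. In that case $I\ge\sqrt\eta$ at all possible read times of lane $1$, so $e,e'\le-\sqrt\eta/2$ there. By Lemma B.1 and (f), $v\le v_++C\eta$. Both reads vanish, and $|X'|\le C\delta$.

*Part 1.* Let $t'$ be the last time in $[T,t_1+2L]$ at which lane $0$ has $r>\eta$. By Lemma B.1, $t'\le t_1+n$. We claim that $t_1\le t'+28\kappa$, which makes lane $0$ recent.

Suppose not. The pulse containing $t'$ is then a launch, after which lane $0$ lies between $\eta/30$ and $C\eta$. Another launch follows $5\kappa\pm C$ rounds later. Both pulses are within $C\eta^2$ of clean ones, so at the top of the second, the middle sum of (4.6) is at least $3\eta$.

This top occurs at least $10\kappa-C$ rounds after $t_0$, and lane $3$ has not been high since $t_0+n$. So the first sum of (4.5) vanishes there. The remaining terms are $O(\eta^{6/5})$. Thus $r>\eta$ again, a contradiction.

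*Growth of an unseeded lane.* Until lane $1$ exceeds $4$, each high period of lane $0$ belongs to a launch and lasts at most $56n$ rounds. These periods are more than $L$ apart. Hence lane $3$ has a nonnegative cap, and (B.1) gives $|x_{t+4i}-\Lambda^iy|\le\Lambda^i\Xi_t$ until lane $1$ exceeds $1$.

This proves the estimate on $t_1$. In the setting of part 3, it also shows that the pulse is within $C\eta^2$ of the clean pulse of phase $0$. So $r'=0$ by (f).

*The read $r$ when lane $0$ is not recent.* Now $t_0<t_1-32\kappa$. At a read time $t'$ of lane $1$,

$$I_{t'}\ge\Gamma\Lambda^{-(t'-t_0)/4}\ge20\Lambda^{-(t'-T)/4}.$$

The writes of lane $1$ that appear in (4.6) all precede $t_0-L+4\ell'$. They contribute at most $I_{t'}/2$. Thus $e_{t'}\le\delta'$, and $r_{t'}\le\delta+\delta'$ by (d). This proves part 3.

*A bound on $Y'$.* Suppose that lane $0$ is nonnegative at some time of $[t_1-L,t_1]$, and that the $\psi$-term of its cap vanishes from then on. Lane $1$ is high for at most $56n$ rounds, so the cap of lane $0$ stays nonnegative. No seed enters lane $2$, because the reads $r$ of lane $1$ are below $\eta$. Hence lane $0$ stays above $-C\delta$ and lane $2$ stays below $C\delta$. With Lemma B.1, we get

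$$|Y'|\le C\delta.\tag{B.2}$$

*Part 2.* We may assume that lane $0$ is not recent. At the read times of lane $1$, the first term of (4.7) looks at lane $0$ during $[t_1-L,t_1-250n]$, where its cap is $1$. If this term is ever positive, lane $0$ exceeds $1$ there, and (B.2) applies. Otherwise $e'\le\delta'$ and $v\le v_++C\delta$. So $r'\le C(\delta+\delta')$, which bounds $X'$.

*Part 4.* Lane $0$ stays in $[0,1/2]$ until lane $1$ becomes high. So lane $1$ is not seeded, the first term of (4.7) vanishes, and (B.2) applies. ∎

### B.4. Irrational parameters

**Lemma B.5.** *Let $\omega$ be irrational. An exact solution cannot end with infinitely many clean pulses of lane $0$, all with $r\le\eta$, while the other lanes are never high.*

*Proof.* Suppose that it does. Index lane $0$ by rounds. Let $\tau_j$ and $a_j$ be the tops and amplitudes of the pulses, and put $k_j=\tau_j-\tau_{j-1}\ge5\kappa-C$.

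After discarding finitely many pulses, the first sum of (4.5) vanishes. Then $k_j>6\kappa$, since otherwise the middle sum of (4.6) would force $r>\eta$. Define

$$B_j=\sum_{|i|\le1}\Lambda^ir_{\tau_j+i},\qquad A_j=\sum_{i<j}\Lambda^{\tau_i-\tau_j}(\Gamma a_i-B_i),\qquad\sigma_j=\Gamma\Lambda^{-k_{j+1}}a_{j+1}.$$

The definition of $\Gamma$ and (4.3) give $\sigma_j\ge\sum_{|i|\le1}\Lambda^{-i}r_{\tau_j+i}$. Dropping nonnegative terms in (4.6) and using (e), we obtain

$$r_{\tau_j}\ge A_j+\Gamma\Lambda^{-k_j}\gamma_{k_j}-\epsilon_j,$$

where $0\le\epsilon_j=O(\Lambda^{-\tau_j})$ accounts for $\xi'$ and the discarded past. Therefore

$$\Delta_j:=\sigma_j-A_j+\epsilon_j\ \ge\ (\sigma_j-r_{\tau_j})+\Gamma\Lambda^{-k_j}\gamma_{k_j},\tag{B.3}$$

and both terms on the right are nonnegative. It follows that

$$B_j\le r_{\tau_j}+\Lambda^2(\sigma_j-r_{\tau_j})\le A_j+\Lambda^2\Delta_j,$$

and so

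$$A_{j+1}=\Lambda^{-k_{j+1}}(A_j+\Gamma a_j-B_j)\ge\Lambda^{-k_{j+1}}(\Gamma a_j-\Lambda^2\Delta_j).\tag{B.4}$$

Put $W_j=a_jA_j$, and multiply (B.4) by $a_{j+1}$. Since $\Lambda^2\sigma_j/\Gamma\le1/2$,

$$W_{j+1}\ge a_j\sigma_j-\Delta_j/2\ge W_j+\Delta_j/2-3\epsilon_j.\tag{B.5}$$

We have $W_j\le C\Lambda^{-k_j}$, so (B.5) gives $\sum_j\Delta_j<\infty$. By (B.4), $W_j\ge\Gamma\Lambda^{-k_j}/2$ for large $j$. On the other hand, $\sum_{i\ge j}\epsilon_i=O(\Lambda^{-\tau_j})=o(\Lambda^{-k_j})$. Hence (B.5) gives $\liminf W_j>0$, and the $k_j$ are bounded.

As $\omega$ is irrational, $\gamma_k>0$ for every $k\ge1$. By (B.3), the $\Delta_j$ are then bounded below, a contradiction. ∎

**Proposition B.6.** *If $\omega$ is irrational, every exact solution has $v_t=-1$ for all large $t$.*

*Proof.* Suppose that there are infinitely many high times. Lemma B.3 provides a launch. At every launch $X,Y\ge0$, and Lemma B.4 applies with $\delta=\delta'=0$. We exclude four cases in turn.

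- If $X=Y=0$, the solution stays at rest, which is a contradiction.
- If $X=0<Y$, Lemma B.4(4) leads to the first case.
- If $Y=0<X$, lanes $1$ and $3$ stay at zero and lane $0$ performs clean pulses, until some read $r$ exceeds $\eta$. By Lemma B.5, this happens. Lane $1$ then becomes positive and ready, and Lemma B.4(1) gives $X'=0$. This is one of the first two cases.
- If $X,Y>0$, parts 1 and 2 of Lemma B.4 give $X'=0$ or $Y'=0$. This is one of the first three cases.

So there are finitely many high times, and eventually $x_{t+2}=-F(x_t,1)/\lambda$. If $x$ did not then vanish, some late $t$ would have $x_t>0$ and $x_{t-1}\ge0$. It would be ready, and Lemma B.2 would give another high time. ∎

### B.5. Rational parameters

**Lemma B.7.** *Let $\omega$ be rational. There are $(x^\circ,y^\circ)\in(0,1)^2$, $\delta_0>0$ and an integer $k$ with the following property. Suppose that, at some time $t$:*

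- *$(x_t,x_{t+1})$ is within $\delta_0$ of $(x^\circ,y^\circ)$, and no time in $[t-40\kappa,t]$ is high;*
- *$\xi_{t'}=0$ for $t'\ge t$;*
- *the errors and the times before $t$ contribute at most $\delta_0\Lambda^{-(t'-t)/4}$, in absolute value, to $e_{t'}$ and $e'_{t'}$.*

*Then lane $t+1$ performs a clean pulse every $k$ rounds forever, the first one within $C$ steps.*

*Proof.* Let $f^*=\frac12+12\sqrt\eta/(5u)$, which lies in $(\frac12,f_0)$, and let $a^*$ be the corresponding amplitude. Take $k>6\kappa$ very large, with $k\omega\in\mathbb Z$. Choose an amplitude $a$, with phase $f$ slightly below $f^*$, such that

$$\sqrt\eta-\tfrac5{12}u(f-\tfrac12)=\Gamma\Lambda^{1-k}a^*.\tag{B.6}$$

Set $y^\circ=\Lambda^{-2}a$ and $x^\circ=\Lambda^{-200n}y^\circ$. Let $t$ be in lane $0$. In the rest of the proof, implied constants may depend on $k$.

Lane $1$ performs a clean pulse of amplitude $a_0=a+O(\delta_0)$. Lane $0$ follows $200n$ rounds behind. It never becomes high, it is reset exactly to zero, and it stays there. At the top of the first pulse, it makes the first term of (4.7) equal to $\sqrt\eta$.

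By (g), the only read $r'$ of this pulse comes one round after the top, and it equals (B.6) up to $O(\delta_0)$. The read $r$ is $O(\delta_0)$. So the next top occurs $k$ rounds later, with amplitude $a_1=a^*+O(\delta_0)$.

Suppose that the pulses up to the $j$th are $k$ rounds apart, with amplitudes close to $a^*$. By (g) and (h), each of them after the first has $r'=0$, a single read $r$, and a single write equal to its amplitude. Since $\gamma_{ik}=0$ for all $i$, (4.6) gives

$$r_{\tau_j}=\sum_{i<j}\Lambda^{-(j-i)k}(\Gamma a_i-r_{\tau_i})+O(\delta_0\Lambda^{-jk}).$$

Using the same identity for $j-1$, we get $r_{\tau_j}=\Gamma\Lambda^{-k}a_{j-1}+O(\delta_0\Lambda^{-jk})$. The next top is therefore $k$ rounds later, and $a_{j+1}=a_{j-1}+O(\delta_0\Lambda^{-jk})$. These errors are summable, so the induction continues forever when $\delta_0$ is small. ∎

## Appendix C. Proof of Theorem 3.1

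Part 1 is contained in Proposition 4.1.

### C.1. Proof of part 2

Propositions B.6 and 4.1 show that $\mathbf m^*$ is a global attractor. By (2.2) and the continuity of $\phi$, every weak limit of the stationary laws of $\mathbf M$ is $\phi$-invariant. By dominated convergence, it is the point mass at $\mathbf m^*$. Hence $\mathbb E[\mathrm{ov}(\mathbf M)]\to0$, and Lemma 2.1 concludes. ∎

### C.2. Proof of part 3

Fix a rational $\omega$. Constants may now depend on the model, but not on $N$ or on the initial configuration. Call a quantity *small* if it is $O(N^{-1/2})$.

We work up to time $H_N=\lceil12\log_\Lambda N\rceil$ and set the noise to zero afterwards. By (2.2), with probability $1-o(1)$ all $\|\mathbf E_t\|$ are at most $N^{-1/3}$. Proposition 4.1 then applies.

**Steering.** Let $y_t$ be $\mathcal F_{t-1}$-measurable with $|y_t|\le A/\sqrt N$. To *steer by $y_t$* is to require $\|\mathbf E_t^\circ\|\le N^{-1/2}$, where $\mathbf E^\circ_t=\mathbf E_t-y_t\mathbf d$. At all other times we take $y_t=0$.

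Given $\mathcal F_{t-1}$, the vector $N\mathbf E_t$ is a sum of $N$ independent bounded centered vectors. Their covariances are uniformly nondegenerate on the zero-sum hyperplane, because the matrices are positive. By the central limit theorem and compactness, steering has conditional probability at least $p(A)>0$ for large $N$. We steer only a bounded number of times.

**Control of the remaining noise.** Suppose that we stop steering at a stopping time $t$, and that the last $L$ vectors $\mathbf E^\circ$ are small. By (2.2), (4.8) and Markov's inequality, the following hold with conditional probability as close to $1$ as we wish.

- The sum $\Xi_t$ is small, with a constant that does not depend on the current steering amplitude $A$.
- If $t$ is ready, the quantity $\delta$ of the next launch $t_1$ is small, and so is the noise during the $L$ steps before $t_1+2L$. Indeed, let $t''\ge t$ be the first time at which the lane exceeds $1$. This is a stopping time and $t_1\le t''+C$. By (a), either $t''=t$ or $t_1-2L>t''$.
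- In Lemma B.4 with $t=T+5$, if lane $1$ is not seeded, then $\delta'$ can be taken small. The noise before $T$ is absorbed by the term $\eta^2\Lambda^{-(t'-T)/4}$. For the later noise, part 2 of that lemma places $t_1$ in a bounded window that is known at time $t$.

We now pass through five stages. Each has conditional probability bounded below and lasts at most $2\log_\Lambda N+O(1)$ steps. In each stage, the steering amplitude is chosen large compared with the constants already fixed. After each launch we renumber the lanes so that the launched lane is lane $0$.

*Stage 1: reaching a launch.* At each step, steer by $\pm2A/\sqrt N$, with the sign of the predictable quantity $x_t-\xi_t$. After $L$ steps, this ensures $|x_t|\ge A/\sqrt N$.

By Lemmas B.3 and B.1, an interval of length $2L$ with no high time occurs within a bounded time. In its second half, $x_{t+2}$ and $x_t$ have opposite signs. So within a bounded time we meet a $t$ such that $x_{t-1},x_t\ge A/\sqrt N$ and no time in $[t-L,t]$ is high. Stop steering at the first such $t$. It is ready, and it leads to a launch for which $X^-$ and $Y^-$ are small.

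*Stage 2: making one coordinate small.* Steer by $A/\sqrt N$ at time $T+5$, which is then ready. By parts 1 and 2 of Lemma B.4, the next launch has $X$ small or $Y$ small.

*Stage 3: making $X$ small.* If only $Y$ is small, steer at time $T+5$ by $1.5\Lambda^{-i}$. Here $i$ is chosen so that this number lies in $[A,\Lambda A]/\sqrt N$. By parts 1 and 3 of Lemma B.4, the next launch has $X$ small.

*Stage 4: making both coordinates small.* Choose $A$ large, and then $A'\gg A/\varepsilon_0$. If $Y\le A'/\sqrt N$, there is nothing to do. Otherwise steer by $A/\sqrt N$ at time $T+4$. Lemma B.4(4) applies at time $T+5$, and the next launch has both $X$ and $Y$ small.

*Stage 5: entering the stall.* Steer at times $T+4$ and $T+5$ by $\Lambda^{-i}x^\circ$ and $\Lambda^{-i}y^\circ$, where $\Lambda^{-i}\in[A,\Lambda A]/\sqrt N$. Both lanes then grow linearly. At time $t=T+4+4i$, the pair $(x_t,x_{t+1})$ is within $O(1/A)$ of $(x^\circ,y^\circ)$, and there has been no high time for order $\log N$ steps.

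This remains true if the noise is switched off after time $t_*=t-L-1$. By (4.8), for large $A$ and $N$, the resulting solution satisfies the hypotheses of Lemma B.7. By Proposition 4.1(3), the deterministic trajectory started from $\mathbf M_{t_*}$ then has $\mathrm{ov}\ge\varepsilon$ at least once every $4k$ steps, after a bounded delay.

**Conclusion.** Let $\beta\ge2$ be a Lipschitz constant of $\phi$. By (2.2),

$$\mathbb E\big[\|\mathbf M_{t_*+j}-\Phi_j(\mathbf M_{t_*})\|\ \big|\ \mathcal F_{t_*}\big]\le\beta^j/\sqrt N.$$

This is at most $N^{-1/4}$ for $j\le\frac14\log_\beta N$. The function $\mathrm{ov}$ is nonnegative and Lipschitz, and the five stages succeed with probability bounded below. So there is $c>0$ such that, for all large $N$ and every initial configuration,

$$\sum_{t=0}^{H_N}\mathbb E[\mathrm{ov}(\mathbf M_t)]\ge c\log N .$$

Starting from the stationary law gives $\liminf_N\mathbb E[\mathrm{ov}(\mathbf M)]>0$. Lemma 2.1 and (2.1) complete the proof. ∎
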